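# A Critical Degree for Al'brekht's Method under Dirichlet Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al'brekht's method of 1961 produces a power series for the optimal cost of a nonlinear stabilization problem. Krener carried it over formally to reaction-diffusion equations and named boundary control as the next case. We treat a scalar equation with Dirichlet boundary control, a quadratic criterion and no prescribed bound on the control. We prove that the series converges near the origin for every analytic reaction term, but that its sum need not be the optimal cost. For a rod with a polynomial reaction term, the sum is the optimal cost near the origin if and only if the degree is at most three, or is odd with a negative leading coefficient. In all other cases controls of one sign, or of both signs, can be imitated at no cost. We identify the true optimal cost, and even the linear-quadratic approximation of it is wrong. In space dimension $d$ the same holds with three replaced by $1+4/(d+1)$, provided that the degree is Sobolev subcritical and the state weight vanishes at the boundary to order $(d-1)/2$.

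## 1. Introduction

A regulator for a nonlinear plant is usually designed from the plant's behavior near the operating point. One solves the Linear Quadratic Regulator (LQR) problem for the linearized plant and, if more accuracy is needed, adds terms of higher degree by the method of Al'brekht [1]. This practice assumes that near the operating point the optimal cost is determined by the Taylor coefficients of the problem. We ask whether that assumption holds for a reaction-diffusion equation controlled at its boundary.

The plant is
$$
\partial_t z=\Delta z+f(z)\ \text{ in }\Omega\subset\mathbb R^d,\qquad z=u\ \text{ on }\Gamma=\partial\Omega,\qquad z(0)=z^0,\tag{1}
$$
with $f(0)=0$. The criterion is
$$
J(z^0,u)=\int_0^\infty l(z,u)\,dt,\qquad l(z,u)=\frac12\int_\Omega Q(x)z^2+\frac R2\int_\Gamma u^2 .\tag{2}
$$
The optimal cost $V(z^0)$ is the infimum of (2) over all bounded controls that drive the state to zero. No bound on their size is fixed in advance.

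We show first that Al'brekht's series converges near zero whenever $f$ is analytic there. Its sum $\pi(z^0)$ is the cost of an exponentially decaying closed loop trajectory. Our main purpose is to decide when $V=\pi$ near zero. The answer depends on the behavior of $f$ at infinity, through the exponent
$$
p_c=1+\frac4{d+1}.
$$

If $f(z)\operatorname{sgn}z\le C(1+|z|^{p_c})$, then $V=\pi$ near zero. Suppose instead that $f'(z)$ is asymptotic to a positive multiple of $z^{p-1}$ as $z\to+\infty$, where $p>p_c$ and $(d-2)p<d+2$. When $p\le3$, which is possible only for $d\ge2$, suppose also that $Q$ vanishes fast enough at $\Gamma$. Then the positive part of the control can be deleted from the criterion without changing $V$, at any initial state. As a result $V$ and $\pi$ differ already at degree two. If $f$ has the corresponding growth at $-\infty$ too, then $V$ does not depend on $R$.

The mechanism is as follows. A brief, tall and narrow boundary pulse costs almost nothing. If its height is tuned close to the threshold of blow-up, the reaction amplifies it enormously before it spreads out. A suitable array of such pulses has the same effect on the plant as any prescribed positive control.

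Section 2 recalls the finite dimensional argument, and Section 3 states the theorems. Sections 4, 5 and 6 prove convergence, optimality and the failure of optimality. Section 7 works out the case of a rod.

Lukes [15] proved convergence and local optimality of the series in finite dimension. For recent computations in high dimension see [5]. Krener derived the equations for the coefficients of a reaction-diffusion problem, first with distributed control [10] and then with boundary control [11]. Breiten, Kunisch and Pfeiffer justified Taylor expansions of the optimal cost for bilinear systems [2] and for the planar Navier–Stokes equations [3]. Kunisch and Priyasad [12] proved differentiability of local optimal costs for semilinear parabolic equations. Casas and Wachsmuth [4] studied the existence of unconstrained distributed and Neumann controls. The linear theory of boundary control is in [14]. We know of no earlier example in which a convergent Al'brekht series for a parabolic problem fails to give the optimal cost at arbitrarily small states.

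Several of our tools come from the theory of blow-up. That a superlinear heat equation can grow a solution out of zero data was discovered by Haraux and Weissler [9]. Solutions tuned to the blow-up threshold were studied by Ni, Sacks and Tavantzis [16]. Spaces weighted by the distance to the boundary were developed for these equations by Fila, Souplet and Weissler [8], and $p_c$ is the critical exponent for their weighted $L^2$ space. We also use the rescaling method of Poláčik, Quittner and Souplet [17] and the Liouville theorems of Quittner [18].

## 2. Al'brekht's Method in Finite Dimension

Consider $\dot z=f(z)+Bu$ in $\mathbb R^n$, with $f$ analytic, $f(0)=0$ and a stabilizable linear part. Let $l=\frac12(z'Qz+u'Ru)$ with $Q$ and $R$ positive definite. Following [10], we look for a function $\pi$ that completes the square along trajectories,
$$
\frac d{dt}\pi(z)+l(z,u)=\frac12\big(u-\kappa(z)\big)'R\big(u-\kappa(z)\big),\qquad \kappa=-R^{-1}B'\nabla\pi .
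$$
Write $\pi=\pi^{[2]}+\pi^{[3]}+\cdots$, where $[k]$ marks a homogeneous term of degree $k$. At degree two this is the Riccati equation. At each higher degree it is a uniquely solvable linear equation. The series converges near zero [15].

The identity shows that $\kappa$ is optimal among trajectories that stay in a small ball $|z|\le r$. Other trajectories are excluded by a separate argument. A passage from $|z|=r/2$ to $|z|=r$ costs at least a fixed positive amount, through the state if it is slow and through the control if it is fast. For small $z^0$ this amount exceeds $\pi(z^0)$.

For (1) the last step is false, since a control of tiny cost can make the state arbitrarily large near the boundary. We have to find out whether such excursions pay.

## 3. Boundary Controlled Reaction-Diffusion Equations

The following assumptions hold throughout.

- The domain $\Omega$ is bounded, connected and smooth. The control acts on a nonempty relatively open set $\Gamma_0\subset\Gamma$. For $d=1$, $\Gamma$ carries counting measure.
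- The function $f\in C^2(\mathbb R)$ is analytic near $0$, and $f(0)=0$. The number $F=f'(0)$ is arbitrary.
- The weight $Q$ is bounded, continuous and positive in $\Omega$, and $R>0$. We allow $Q$ to tend to zero at $\Gamma$.

Let $\delta(x)$ be the distance to $\Gamma$ and $\nu$ the outer normal. Let $\lambda_j,\phi_j$ be the Dirichlet eigenvalues and orthonormal eigenfunctions of $-\Delta$, and put $\varphi=\phi_1>0$. Then $\varphi$ is comparable to $\delta$.

Let $S(t)$ be the Dirichlet heat semigroup and $G(x,x',t)$ its kernel. Put $P(x,\xi,t)=-\partial_{\nu(\xi)}G(x,\xi,t)\ge0$ and
$$
\mathcal Gg(t)=\int_0^tS(t-\tau)g(\tau)\,d\tau,\qquad 
\mathcal Pu(x,t)=\int_0^t\!\!\int_\Gamma P(x,\xi,t-\tau)u(\xi,\tau)\,d\xi\, d\tau .
$$
A *control* is a bounded measurable boundary function that vanishes off $\Gamma_0$. Its *trajectory* from $z^0\in L^\infty(\Omega)$ is the bounded solution, when there is one, of
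$$
z=S(\cdot)z^0+\mathcal Pu+\mathcal Gf(z).
$$
Such solutions are unique, obey the comparison principle, depend continuously on the data in the sup norm, and continue as long as they stay bounded. A control is *admissible* if its trajectory exists for all time and $\|z(t)\|_\infty\to0$. The infimum that defines $V$ is taken over admissible controls.

For this problem, completing the square means that
$$
\pi(z(T))-\pi(z(0))+\int_0^Tl(z,u)\,dt=\frac R2\int_0^T\!\!\int_\Gamma\big(u-\kappa(z)\big)^2,
\qquad \kappa=R^{-1}1_{\Gamma_0}\,\partial_\nu\nabla\pi ,\tag{3}
$$
where $\nabla\pi$ is the gradient in $L^2(\Omega)$.

**Theorem 1.** *There are power series $\pi=\sum_{k\ge2}\pi^{[k]}$ and $\kappa=\sum_{k\ge1}\kappa^{[k]}$, with values in $\mathbb R$ and $L^\infty(\Gamma)$, which converge geometrically on a ball about zero in $L^\infty(\Omega)$ and have the following properties.*

1. *Identity (3) holds along every trajectory that is small enough in the sup norm.*
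2. *For small $z^0$ there is an admissible control $u^*$, with trajectory $z^*$, such that $u^*(t)=\kappa(z^*(t))$ and $J(z^0,u^*)=\pi(z^0)$. Moreover $|z^*|$ and $|u^*|$ are at most $Ce^{-\omega t}\|z^0\|_\infty$, with $\omega>0$.*
3. *The terms $\pi^{[2]},\kappa^{[1]}$ solve the LQR problem. The higher terms are the only ones that complete the square degree by degree. Thus $\pi$ is Al'brekht's series.*

**Theorem 2.** *Suppose that $f(z)\operatorname{sgn}z\le C(1+|z|^{p_c})$ on $\mathbb R$. Then for all sufficiently small $z^0$ we have $V(z^0)=\pi(z^0)$, and $u^*$ is the only optimal control. If $\inf Q>0$, the same is true with $2$ in place of $p_c$.*

We may always alter $f$ outside $[-M,M]$ so that Theorem 2 applies. Hence for every $f$ the control $u^*$ is optimal among trajectories with $|z|\le M$, for $z^0$ in a ball that depends on $M$.

Put $p_S=\infty$ for $d\le2$ and $p_S=(d+2)/(d-2)$ for $d\ge3$. The opposite growth condition is
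$$
\lim_{z\to+\infty}\frac{f'(z)}{z^{p-1}}\in(0,\infty)\quad\text{for some }p\in(p_c,p_S).\tag{H}
$$
Under (H) we write $a=2/(p-1)$. The inequality $p>p_c$ says that $2a<d+1$.

**Theorem 3.** *Assume (H), and assume that $Q\le C\delta^\beta$ for some $\beta\ge0$ with $\beta>a-1$. (For $p>3$ this is no restriction on $Q$.) Then for every $z^0\in L^\infty(\Omega)$,*
$$
V(z^0)=\inf_{u\ \mathrm{admissible}}\ \Big\{\frac12\int_0^\infty\!\!\int_\Omega Qz^2+\frac R2\int_0^\infty\!\!\int_\Gamma (u^-)^2\Big\},\tag{4}
$$
*where $u^-=\max(-u,0)$. For at least one of $\psi=\varphi$ and $\psi=-\varphi$,*
$$
\limsup_{\epsilon\downarrow0}\epsilon^{-2}V(\epsilon\psi)<\pi^{[2]}(\psi).\tag{5}
$$
*If $-f(-z)$ also satisfies (H) with the same $p$, then (4) holds with the control term omitted altogether.*

**Corollary 4.** *Let $f$ be a polynomial of degree $p<p_S$, and let $Q\le C\delta^{(d-1)/2}$. Then $V=\pi$ near zero if and only if either $p\le p_c$, or $p$ is odd and the leading coefficient is negative. For $d=1$ the restrictions $p<p_S$ and $Q\le C\delta^{(d-1)/2}$ are void, and $p_c=3$.*

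Indeed, in the two listed cases Theorem 2 applies. Otherwise $f(z)$ or $-f(-z)$ satisfies (H). Since $(d-1)/2>a-1$, Theorem 3 applies, after changing the signs of $z$ and $u$ if necessary.

The proofs use the standard heat kernel bounds [13, Ch. IV], [6, §4.6]. With $K(x,t)=t^{-(d+1)/2}e^{-ct-c|x|^2/t}$, they are
$$
|\nabla_{x'}G(x,x',t)|+\frac{G(x,x',t)}{\delta(x')}\le CK(x-x',t),\qquad
\frac{G(x,x',t)}{\delta(x')}\le C\frac{\delta(x)}{\sqrt t}K(x-x',t).\tag{6}
$$
For functions of space and time, $\|\cdot\|_r$ is the $L^r$ norm, and $\|\cdot\|_{r,\varphi}$ is the $L^r$ norm for the measure $\varphi\,dx\,dt$. A star on an operator denotes its $L^2$ adjoint. Set
$$
s=p_c+1=\frac{2(d+3)}{d+1},\qquad s'=\frac s{p_c}.
$$

**Lemma 5.** *The operators $\mathcal G,\mathcal G^*,\mathcal P,\mathcal P^*$ are bounded from $L^r$ to $L^r$ for $1\le r\le\infty$. The operators $\mathcal G,\mathcal G^*,\mathcal P^*$ are bounded from $L^{d+3}$ to $L^\infty$. For $2\le r\le d+3$ these three are bounded from $L^r$ to some $L^{\tilde r}$ with $1/r-1/\tilde r\ge1/(2d+6)$. Moreover*
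$$
\|\mathcal Gg\|_2+\|\mathcal Gg\|_{s,\varphi}\le C\min\big(\|\delta g\|_2,\ \|g\|_{s',\varphi}\big),\qquad 
\|\mathcal Pv\|_{s,\varphi}\le C\|v\|_2 .\tag{7}
$$

*Proof.* The function $K$ belongs to $L^1\cap L^{(d+3)/(d+2)}$, and $\mathcal P1\le1$. Schur's test gives the first assertion and Hölder's inequality the second. The third follows by interpolating between $L^1\to L^1$ and $L^{d+3}\to L^\infty$.

By (6), $|\mathcal Gg|\le CK*(\delta|g|)$. We have $1/s'-1/2=1/2-1/s=1/(d+3)$. So by Young's inequality, convolution with $K$ maps $L^2$ to $L^2\cap L^s$ and $L^{s'}$ to $L^2$. This proves three of the four bounds on $\mathcal G$.

For the fourth, note that $S(t)$ is a contraction on $L^1(\varphi\,dx)$ and on $L^\infty$, and maps the first space to the second with norm at most $Ct^{-(d+1)/2}$. By interpolation it maps $L^{s'}(\varphi\,dx)$ to $L^s(\varphi\,dx)$ with norm at most $Ct^{-(d+1)/(d+3)}$. The Hardy–Littlewood–Sobolev inequality in time gives $\|\mathcal Gg\|_{s,\varphi}\le C\|g\|_{s',\varphi}$.

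Finally, $P(x,\xi,t)\le C(|x-\xi|+\sqrt t)^{-d-1}$ and $\varphi(x)\le C|x-\xi|$. Hence the set where $P(\cdot,\xi,\cdot)>\lambda$ has $\varphi\,dx\,dt$ measure at most $C\lambda^{-s/2}$. Since $s/2>1$, it follows that $\mathcal P$ maps $L^1$ to weak $L^{s/2}(\varphi\,dx\,dt)$. Marcinkiewicz interpolation with the $L^\infty$ bound gives the last estimate. ∎

Because $Q$ is bounded below on compact subsets of $\Omega$, we also have, for every $\eta>0$,
$$
\|\delta z\|_2\le\eta\|z\|_2+C_\eta\|Q^{1/2}z\|_2 .\tag{8}
$$

## 4. Convergence of the Series

We prove Theorem 1 by solving the equations for the state and the costate $q=\mathcal G^*w$,
$$
z=S(\cdot)z^0+\mathcal Pu+\mathcal Gf(z),\qquad w=f'(z)\,\mathcal G^*w+Qz,\qquad u=-R^{-1}1_{\Gamma_0}\mathcal P^*w .\tag{9}
$$
Here $-\partial_tq-\Delta q=w$ and $\partial_\nu q=-\mathcal P^*w$.

**The linear problem.** Let $E(z,u)=z-F\mathcal Gz-\mathcal Pu$. With $u$ as in (9), the linearized system is
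$$
E(z,u)=g_1,\qquad w-F\mathcal G^*w-Qz=g_2 .\tag{10}
$$
These are the Lagrange conditions for minimizing $\int l(z,u)\,dt+\langle g_2,z\rangle$ over square integrable pairs with $E(z,u)=g_1$. By (7) and (8), the quadratic part of this functional is coercive on the kernel of $E$.

The map $E$ is also onto $L^2$. To see this, put $z=g_1+y$. The modes of $y$ must satisfy
$$
\dot y_j=(F-\lambda_j)y_j+F\langle g_1(t),\phi_j\rangle-\int_{\Gamma_0}u\,\partial_\nu\phi_j,\qquad y_j(0)=0 .
$$
By unique continuation, no eigenfunction has zero normal derivative on $\Gamma_0$. So the finitely many modes with $\lambda_j\le F$ form a controllable system, by the Hautus test. A stabilizing feedback puts these modes and $u$ in $L^2$. On the span of the other modes $I-F\mathcal G$ has a bounded inverse, so $y\in L^2$.

It follows that (10) defines an isomorphism $(z,w)\mapsto(g_1,g_2)$ of $L^2\times L^2$. If the data are also bounded, finitely many applications of Lemma 5 to (10) show that $z$ and $w$ are bounded. Thus (10) is an isomorphism of $(L^2\cap L^\infty)^2$.

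Let $X$ be the space of functions with $e^{\omega t}z\in L^2\cap L^\infty$. Conjugation by $e^{\omega t}$ multiplies the kernels of the four integral operators by $e^{\pm\omega t}$. By (6) and Schur's test, this changes the operators by $O(\omega)$ in norm. We fix $\omega\in(0,\lambda_1)$ so small that (10) is an isomorphism of $X^2$.

**The nonlinear problem.** The space $X$ is a Banach algebra, so (9) is an analytic equation near zero. By the analytic implicit function theorem it has a unique small solution $(z^*,w^*)\in X^2$. This solution is a bounded holomorphic function of $z^0$ on a ball of the complexification of $L^\infty(\Omega)$. Define
$$
\pi(z^0)=J(z^0,u^*),\qquad \kappa(z^0)=u^*(0).
$$
Cauchy's estimates give geometric convergence of their Taylor series on a smaller ball. A time shift of the solution is again a small solution of (9), so $u^*(t)=\kappa(z^*(t))$. This proves property 2.

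We record two further facts. By (6),
$$
|q|\le C\|z^0\|_\infty\,\varphi .\tag{11}
$$
Also, on a small ball of $L^\infty$ the nonlinear terms of (9) have small Lipschitz constants in $L^2$. So the solutions belonging to two small states $z^0,\tilde z^0$ satisfy
$$
\|z^*-\tilde z^*\|_2+\|w^*-\tilde w^*\|_2+\|u^*-\tilde u^*\|_2\le C\|S(\cdot)(z^0-\tilde z^0)\|_2 .\tag{12}
$$

**Comparison with other controls.** Let $z$ be any trajectory on $[0,\infty)$, from any initial state, with $z$ and its control $u$ in $L^2$. Put
$$
y=z-z^*,\qquad v=u-u^*,\qquad g=f(z)-f(z^*),\qquad N=g-f'(z^*)y .
$$
Pair the equation $y=S(\cdot)y(0)+\mathcal Pv+\mathcal Gg$ with $w^*$ and use (9). The result is
$$
\langle Qz^*,y\rangle+R\langle u^*,v\rangle=\int_\Omega q(0)y(0)+\langle q,N\rangle .
$$
Therefore
$$
J(z(0),u)-\pi(z^0)=\int_\Omega q(0)y(0)+\int_0^\infty l(y,v)\,dt+\langle q,N\rangle .\tag{13}
$$
Together with (12), this shows that $\nabla\pi(z^0)=q(0)$. That gives the formula for $\kappa$ in (3).

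**Completing the square.** Let $z$ be a small trajectory on $[0,T]$ with control $u$, and let $z^0=z(0)$. Follow $u$ for a short time $\tau$, and then follow the solution of (9) that starts at $z(\tau)$. We apply (13) to this control.

By the dual of Lemma 5, $\mathcal P$ maps $L^r$ to $L^2$ for some $r<2$. Hence $\|\mathcal P(v1_{[0,\tau]})\|_2=o(\tau^{1/2})$. On $[0,\tau]$ we have $y=\mathcal Pv+O(\tau)$ uniformly. It follows that
$$
\|y1_{[0,\tau]}\|_2+\|S(\cdot)y(\tau)\|_2=o(\tau^{1/2}).
$$
By (12), the $L^2$ norms of $y$ and $v$ after time $\tau$ are $o(\tau^{1/2})$ as well. Since $|N|\le Cy^2$, (13) becomes
$$
\pi(z(\tau))-\pi(z(0))+\int_0^\tau l(z,u)\,dt=\frac R2\int_0^\tau\!\!\int_\Gamma(u-u^*)^2+o(\tau).
$$
Lemma 5 and the boundedness of the multipliers give
$$
\|\kappa(z^0)-\kappa(\tilde z^0)\|_\infty\le C\|w^*-\tilde w^*\|_2^{2/(d+3)} .
$$
With (12), this shows that $u^*(t)=\kappa(z(t))+o(1)$ on $[0,\tau]$. All these error terms are uniform in the starting time. Summing over a partition of $[0,T]$ and refining it proves property 1.

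**Identification of the coefficients.** The linear part of $(z^*,u^*)$ solves (10) with $g_1=S(\cdot)z^0$ and $g_2=0$. So it is the LQR minimizer.

Now let $\tilde\pi=\pi^{[2]}+\tilde\pi^{[3]}+\dots+\tilde\pi^{[k]}$ be a continuous polynomial whose feedback $\tilde\kappa$, defined as in (3), is also a continuous polynomial. We say that it completes the square to degree $k$ if (3), with $T=\infty$, holds up to $O(\epsilon^{k+1})$ for all trajectories with $|z|,|u|\le\epsilon e^{-\omega t}$. By property 1, the Taylor polynomial of $\pi$ does so.

Suppose that $\tilde\pi$ does so too, and first differs from $\pi$ at a degree $j$ with $3\le j\le k$. Evaluating along $z^*$, with $\epsilon=\|z^0\|_\infty$, gives
$$
\tilde\pi(z^0)-\pi(z^0)=-\frac R2\int_0^\infty\!\!\int_\Gamma\big(\kappa(z^*)-\tilde\kappa(z^*)\big)^2+O(\epsilon^{k+1})=O(\epsilon^{2j-2})+O(\epsilon^{k+1}).
$$
This is $O(\epsilon^{j+1})$, a contradiction. Theorem 1 is proved. ∎

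## 5. Optimality up to the Critical Degree

We prove Theorem 2. Let $\epsilon=\|z^0\|_\infty$ be small, so that in particular $|z^*|\le1$. Let $u$ be admissible with $J(z^0,u)\le\pi(z^0)$. In the notation of (13), $y(0)=0$ and
$$
D^2:=\int_0^\infty l(y,v)\,dt\le C\epsilon^2 .
$$
We show that $D=0$. None of the constants below depends on the sup norm of $u$ or $z$.

The growth condition gives $g\operatorname{sgn}y\le C(|y|+|y|^{p_c})$. For every convex $C^2$ function $\Phi$ with $\Phi(0)=0$,
$$
\Phi(y)\le\mathcal P\Phi(v)+\mathcal G\big(\Phi'(y)g\big).\tag{14}
$$
For smooth $v$ and $g$ this is the maximum principle, and the general case follows by bounded pointwise approximation. Letting $\Phi(y)$ tend to $|y|$, we obtain
$$
|y|\le\mathcal P|v|+C\mathcal G|y|+C\mathcal G|y|^{p_c}.
$$
Let $n(T)$ be the sum of $\|y\|_2$ and $\|y\|_{s,\varphi}$ taken over the time interval $(0,T)$. Since $p_cs'=s$, the bounds (7) and (8) yield
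$$
n(T)\le CD+Cn(T)^{p_c}.
$$
The function $n$ is continuous and $n(0)=0$. As $D$ is small, it follows that
$$
\|y\|_2+\|y\|_{s,\varphi}\le CD .\tag{15}
$$
In particular (13) applies.

It remains to bound $N$, although $f$ has been restricted from one side only. Choose an even convex $\Phi$ with $\Phi=0$ on $[-2,2]$ and $\Phi'(y)=\operatorname{sgn}y$ for $|y|\ge3$. Multiply (14) by $\varphi$ and integrate. The integrals converge because $y(t)\to0$ uniformly. Since $0\le\Phi(v)\le Cv^2$, we get
$$
0\le C\|v\|_2^2+\iint\varphi\,\Phi'(y)g .
$$
The positive part of $\Phi'(y)g$ is at most $C|y|^s$, and the last inequality bounds its negative part. Hence
$$
\iint\varphi\,|\Phi'(y)g|\le C\|v\|_2^2+C\|y\|_{s,\varphi}^s\le CD^2 .
$$
We have $|N|\le Cy^2$ where $|y|\le3$, and $|N|\le|\Phi'(y)g|+Cy^2$ elsewhere. So $\iint\varphi|N|\le CD^2$. Now (11) and (13) give
$$
0\ge J(z^0,u)-\pi(z^0)\ge(1-C\epsilon)D^2 .
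$$
Therefore $D=0$ and $u=u^*$.

If $\inf Q>0$ and the growth exponent is $2$, then $\|y\|_2\le CD$ holds by the definition of $D$. The positive part of $\Phi'(y)g$ is at most $Cy^2$, so the same argument works without (15). ∎

## 6. Free Control above the Critical Degree

In this section we assume (H). The main step is to show that any nonnegative amount can be removed from a control with almost no effect on its trajectory.

**Proposition 6.** *Let $u$ be a control on $[0,T]$ with trajectory $z$. Let $v\ge0$ be continuous with compact support in $\Gamma_0\times(0,T)$. Let $\beta\ge0$ and $\beta>a-1$. Then there is a sequence of controls $u_h$, with trajectories $z_h$ on $[0,T]$ from the same initial state, such that as $h\to0$*
$$
\|u_h-(u-v)\|_2\to0,\qquad \int_0^T\!\!\int_\Omega\delta^\beta(z_h-z)^2\to0,\qquad \|z_h(T)-z(T)\|_\infty\to0 .
$$

### A bound for solutions that do not blow up

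We use the following Liouville theorems [18, Theorems 1 and 3]. For $1<p<p_S$, the equation $\partial_tZ=\Delta Z+Z^p$ has no nonzero, nonnegative, bounded classical solution on $\mathbb R^d\times\mathbb R$. Nor does it have one on $\mathbb R^d_+\times\mathbb R$ with zero boundary values. The next lemma adapts an estimate of [17] to nonzero boundary values.

**Lemma 7.** *For each $M$ there is $C$ such that every trajectory on an interval $[T_1,T_2]$ with $z\ge-M$ satisfies*
$$
z(x,t)\le C\big(1+\|u\|_\infty+(t-T_1)^{-a/2}+(T_2-t)^{-a/2}\big).
$$

*Proof.* Suppose not. For a sequence of counterexamples $z_n$, put $H_n(t)=\|z_n^+(t)\|_\infty^{p-1}$, and let $d_n(t)$ be the distance from $t$ to the ends of the interval. We may assume that there are times $t_n$ with
$$
H_n(t_n)d_n(t_n)\ge2n,\qquad H_n(t_n)^{a/2}\ge n(1+\|u_n\|_\infty).
$$
If $H_n(t)>2H_n(t_n)$ for some $t$ with $|t-t_n|\le n/H_n(t_n)$, replace $t_n$ by $t$. Both inequalities persist, and the process stops because $H_n$ is bounded. So we may also assume that $H_n\le2H_n(t_n)$ on this range of times.

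Put $\ell_n=H_n(t_n)^{-1/2}$ and
$$
Z_n(x,t)=\ell_n^a\,z_n(x_n+\ell_nx,\ t_n+\ell_n^2t),
$$
where $x_n$ is chosen so that $Z_n(0,0)\ge1/2$. For $|t|\le n$ these functions are uniformly bounded, their negative parts tend to zero, and
$$
\partial_tZ_n-\Delta Z_n=c_f(Z_n^+)^p+o(1)
$$
with a constant $c_f>0$. The rescaled solution of the heat equation with boundary values $u_n$ and zero initial value tends to zero uniformly. After subtracting it we have zero boundary values and a bounded source. Parabolic estimates then give a subsequence that converges locally uniformly, up to the boundary. A multiple of the limit contradicts one of the Liouville theorems. ∎

### One pulse

Let $h>0$ be small, and define
$$
\sigma=h^{1+\eta},\qquad \rho=h^\gamma,\qquad A=(h/\sigma)^{d+1},\qquad L=\log(1/h).
$$
Pulses will be spaced $h$ apart. Each starts with width $\rho$ and is tuned at time $\sigma^2$. Fix $\eta>0$ so small, and then $\gamma>1+\eta$ so large, that as $h\to0$
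$$
\frac{\sigma^{d+1-a}}{h^{d+1}}\to\infty,\qquad A^{p-1}h^2\to0,\qquad A^2h\to0,\qquad \frac{\rho^{d+1-2a}}{h^{d+1}}\to0 .\tag{16}
$$
The last requirement can be met because $p>p_c$. We write $O(h^\infty)$ for a quantity that is uniformly $O(h^n)$ for every $n$.

For $\xi\in\Gamma$, let $\chi_\xi$ equal $\rho^{-a}$ on $(\Gamma\cap B(\xi,\rho))\times[0,\rho^2]$ and zero elsewhere. Then
$$
\|\chi_\xi\|_2^2\le C\rho^{d+1-2a},\qquad \mathcal P\chi_\xi(x,t)\le C\rho^{-a}e^{-c|x-\xi|^2/(t+\rho^2)} .\tag{17}
$$
The second bound follows from $\mathcal P1\le1$ when $|x-\xi|\le2\rho$, and from (6) otherwise.

**Lemma 8.** *Fix $M$, and let $h$ be small enough. Take any initial state bounded by $M$, and let $b$ be its trajectory with zero control. Let $\xi\in\Gamma$ with $\Gamma\cap B(\xi,\rho)\subset\Gamma_0$, and let $0\le m\le Mh^{d+1}$. Then there is $\theta\in[0,C]$ such that the control $\theta\chi_\xi$ has a trajectory $b+y$ on $[0,\sigma^2]$ with*
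$$
\int_\Omega\varphi\,y(\sigma^2)=m,\tag{18}
$$
$$
0\le y\le C(t+\rho^2)^{-a/2},\tag{19}
$$
$$
y\le Cm\,t^{-(d+1)/2}\quad\text{for }t\ge2\rho^2,\tag{20}
$$
$$
y=O(h^\infty)\quad\text{for }|x-\xi|\ge L\sqrt{t+\rho^2}.\tag{21}
$$
*The constants and the smallness of $h$ depend on $M$, but not on the initial state, $\xi$ or $m$.*

*Proof.* We have $|b|\le M+1$ on $[0,2\sigma^2]$. Let $\Theta$ be the set of $\theta\ge0$ for which $\theta\chi_\xi$ has a trajectory $b+y$ on this longer interval. By comparison and continuous dependence, $\Theta=[0,\theta^*)$ for some $\theta^*\in(0,\infty]$, and $y\ge0$ increases with $\theta$. By (H),
$$
\partial_ty-\Delta y=Uy,\qquad -C\le U\le C(1+y^{p-1}).
$$

We first bound $\theta^*$. Lemma 7 on $[\rho^2,2\sigma^2]$, where the control is zero, gives
$$
y\le Ct^{-a/2}\quad\text{for }2\rho^2\le t\le\sigma^2,\tag{22}
$$
with $C$ independent of $\theta\in\Theta$. On the other hand $y\ge e^{-Ct}\theta\,\mathcal P\chi_\xi$. Since $|\partial_\nu\varphi|\ge c$, we have
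$$
\int_\Omega\varphi\,\mathcal P\chi_\xi(2\rho^2)\ge c\rho^{d+1-a}.
$$
By (17), at least half of this integral comes from a ball $B(\xi,C\rho)$. So $\sup\mathcal P\chi_\xi(2\rho^2)\ge c\rho^{-a}$. Comparing with (22) gives $\theta^*\le C$.

Next we prove (19) for all $\theta\in\Theta$. For $t\le c\rho^2$ it follows by comparison with the ordinary differential equation $\dot Z=C(1+Z^p)$. For $c\rho^2\le t\le2\rho^2$ it follows from Lemma 7 on $[0,2\sigma^2]$. For later times it is (22).

Thus $U\le C/(t+\rho^2)$ on $[0,\sigma^2]$. Integrating this bound in time and using comparison, we find $y\le h^{-C}\,\mathcal P\chi_\xi$. Now (17) gives (21).

Put $\mu(t)=\int\varphi\,y(t)$. Then $\mu'\ge-C\mu$, so $\mu(t)\le2\mu(\sigma^2)$ for $t\le\sigma^2$. For $2\rho^2\le t\le\sigma^2$, the control vanishes on $[t/2,t]$ and $U\le C/t$ there. Hence by (6),
$$
y(t)\le CS(t/2)y(t/2)\le Ct^{-(d+1)/2}\mu(\sigma^2).\tag{23}
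$$

Finally we tune $\theta$. Suppose that $b+y\le c_0\sigma^{-a}$ at time $\sigma^2$ for every $\theta\in\Theta$, where $c_0$ is a small constant. Comparison with the same ordinary differential equation bounds all these solutions on $[\sigma^2,2\sigma^2]$, and (19) bounds them earlier. Their monotone limit is then a trajectory for $\theta^*$ on $[0,2\sigma^2]$. This is impossible, because $\theta^*\notin\Theta$.

So for some $\theta\in\Theta$ we have $\sup y(\sigma^2)\ge c_0\sigma^{-a}/2$. For that $\theta$, (23) and (16) give
$$
\mu(\sigma^2)\ge c\sigma^{d+1-a}>m .
$$
The number $\mu(\sigma^2)$ depends continuously on $\theta$ and vanishes at $\theta=0$. Hence some $\theta\in\Theta$ satisfies (18), and then (23) is (20). ∎

The pulse is very sensitive to perturbations, but the bound on $U$ shows that it amplifies them by at most a power of $1/h$. Its tails are smaller than every power of $h$. This is why many pulses can be tuned separately and then fired together.

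### Proof of Proposition 6

Let $h\to0$ through values for which $T/h^2$ is an integer, and put $t_k=kh^2$. Let $\{\xi_i\}$ be a maximal $h$-separated subset of $\Gamma$. It has $O(h^{1-d})$ points. Partition $\Gamma$ into sets $\Gamma_i\subset\overline B(\xi_i,h)$ and put
$$
m_{ik}=\int_{t_k}^{t_{k+1}}\!\!\int_{\Gamma_i}v\,|\partial_\nu\varphi| .
$$
We use a constant $M$, independent of $h$, with $m_{ik}\le Mh^{d+1}$ and $M\ge\|u\|_\infty+\|v\|_\infty$. One more condition on $M$ appears in Step 3.

If $v$ is not identically zero on $[t_k,t_{k+1}]$, call $[t_k,t_k+\sigma^2]$ a *window*. Let $\bar u_h$ be zero in the windows and equal to $u-v$ elsewhere. The windows have total length $O(h^{2\eta})$, so $\bar u_h\to u-v$ in $L^2$.

*Step 1: one time step.* Suppose that $z_h$ has been constructed up to $t_k$ and that $\|z_h(t_k)\|_\infty\le M$. Let $b_k$ be the trajectory from $z_h(t_k)$ with control $\bar u_h$. Then $|b_k|\le M+1$ on $[t_k,t_{k+1}]$.

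For each $i$ with $m_{ik}>0$, apply Lemma 8 to the state $z_h(t_k)$, the point $\xi_i$ and the number $m_{ik}$. This is allowed for small $h$ because $v$ has compact support. It gives a height $\theta_{ik}$ and a pulse $y_{ik}$, which we shift to start at time $t_k$. If $m_{ik}=0$, take both to be zero. On this time step define
$$
u_h=\bar u_h+\sum_i\theta_{ik}\,\chi_{\xi_i}(\cdot,t-t_k).
$$

In the window, $Z=b_k+\sum_iy_{ik}$ has the correct initial and boundary values. Since $L\sigma/h\to0$, (21) shows that at each point all but at most one of the pulses are $O(h^\infty)$. On the relevant range of values, $|f'|\le C/(t-t_k+\rho^2)$ by (19). Hence $Z$ solves (1) up to a source of size $O(h^\infty)$.

The same bound on $f'$ holds as long as $|z_h-Z|\le1$. By Gronwall's inequality the source is amplified by at most $h^{-C}$. So $z_h$ exists throughout the window, and $z_h=Z+O(h^\infty)$ there.

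Put $y_k=z_h-b_k$, which is nonnegative by comparison. Let $g_{ik}$ be the restriction of $y_{ik}(t_k+\sigma^2)$ to $B(\xi_i,h/2)$. These functions have disjoint supports, and
$$
y_k(t_k+\sigma^2)=\sum_ig_{ik}+O(h^\infty),\qquad 0\le g_{ik}\le CA,\qquad \int_\Omega\varphi\,g_{ik}=m_{ik}+O(h^\infty).\tag{24}
$$
After the window, $y_k$ has zero boundary values. As long as it stays below twice the bound in (24), it solves a linear equation whose potential is $O(A^{p-1})$. Because $A^{p-1}h^2\to0$, this remains true up to $t_{k+1}$, and by comparison
$$
y_k(t)=(1+o(1))\,S(t-t_k-\sigma^2)\,y_k(t_k+\sigma^2).\tag{25}
$$
The factor $1+o(1)$ is uniform in $x$, $t$ and $k$.

*Step 2: the combined effect of the pulses.* Suppose that Step 1 has been carried out for all $k<n$. Let $\bar z_h=b_k$ on $[t_k,t_{k+1})$, and let $\bar z_h(t_n)=z_h(t_n)$. This function jumps by $y_k(t_{k+1})$ at time $t_{k+1}$. So on $[0,t_n]$,
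$$
\bar z_h=S(\cdot)z^0+\mathcal P\bar u_h+\mathcal Gf(\bar z_h)+W_h,\qquad W_h(t)=\sum_{t_{k+1}\le t}S(t-t_{k+1})y_k(t_{k+1}).
$$
Write $\tau_k=t-t_k-\sigma^2$. By (24) and (25),
$$
W_h(x,t)=(1+o(1))\sum_{t_{k+1}\le t}\ \sum_i\int_\Omega\frac{G(x,x',\tau_k)}{\varphi(x')}\,\varphi(x')g_{ik}(x')\,dx'+O(h^\infty).\tag{26}
$$

In this sum $\tau_k\ge h^2/2$. So in the second bound of (6) we may replace $x'$ by any point of $\Gamma_i$, and $\tau_k$ by any time in $[\tau_k,\tau_k+h^2]$, at the price of changing the constants. Since $m_{ik}\le C\|v\|_\infty h^2|\Gamma_i|$, the double sum is at most
$$
C\|v\|_\infty\int_0^\infty\!\!\int_\Gamma\frac{\delta(x)}{\tau^{(d+2)/2}}e^{-c|x-\xi|^2/\tau}\,d\xi\,d\tau
\le C\|v\|_\infty\int_\Gamma\frac{\delta(x)\,d\xi}{|x-\xi|^d}\le C\|v\|_\infty .
$$
These constants depend only on $\Omega$. In particular they do not depend on $M$.

Now let $x$ range over a compact subset of $\Omega$. For $x'$ near $\Gamma$ and $0\le\tau\le T$, the quotient $G(x,x',\tau)/\varphi(x')$ is uniformly continuous. Its value at $x'=\xi\in\Gamma$ is $P(x,\xi,\tau)/|\partial_\nu\varphi(\xi)|$. By the definition of $m_{ik}$, (26) is therefore a Riemann sum for $\mathcal Pv$, up to errors that tend to zero. On the same compact set, $\mathcal P(\bar u_h-u)\to-\mathcal Pv$ uniformly.

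Consequently $e_h=\mathcal P(\bar u_h-u)+W_h$ satisfies, for small $h$,
$$
\|e_h\|_\infty\le C_1,\qquad \sup_{t\le t_n}\|e_h(t)\|_{L^{d+3}(\Omega)}=o(1).\tag{27}
$$
Here $C_1$ is independent of $M$, and the $o(1)$ is uniform in $n$.

*Step 3: the induction closes.* We have
$$
\bar z_h-z=e_h+\mathcal G\big(f(\bar z_h)-f(z)\big),
$$
and $|\bar z_h|\le M+1$ before time $t_n$. Gronwall's inequality and (27) give $\sup_t\|\bar z_h(t)-z(t)\|_{L^{d+3}(\Omega)}=o(1)$. By Lemma 5 the term $\mathcal G(f(\bar z_h)-f(z))$ then tends to zero uniformly. Hence
$$
\|z_h(t_n)\|_\infty\le\|z\|_\infty+C_1+o(1).
$$
We require $M\ge\|z\|_\infty+C_1+1$. Then for all small $h$, independently of $n$, Step 1 can be repeated. The construction therefore reaches time $T$.

*Step 4: the three limits.* There are $O(h^{-d-1})$ pulses, and their controls have disjoint supports. By (16) and (17),
$$
\|u_h-\bar u_h\|_2^2\le Ch^{-d-1}\rho^{d+1-2a}\to0 .
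$$
This gives the first limit.

Since $v$ vanishes near $T$, there is a fixed $T'<T$ such that $e_h(T)=S(T-T')e_h(T')$ for small $h$. By (27) this tends to zero uniformly. With Step 3, this gives the third limit.

For the second limit, we already know that $\bar z_h\to z$ in $L^2$, so it remains to estimate the functions $y_k$. Outside the windows, (24) and (25) give $\int_\Omega y_k^2\le CA^2h\to0$. Inside a window we use (19) for the first $2\rho^2$ units of time and the product of (19) and (20) afterwards. By (21),
$$
\iint\delta^\beta y_{ik}^2\le CL^d\rho^{d+2-2a}+Cm_{ik}L^{d+\beta}\int_0^{\sigma^2}t^{(\beta-1-a)/2}\,dt+O(h^\infty).
$$
The last integral equals $C\sigma^{1+\beta-a}$, because $\beta>a-1$. The pulses overlap only by $O(h^\infty)$, and $\sum m_{ik}$ is bounded. So the total contribution of the windows is at most
$$
CL^d\rho\,\frac{\rho^{d+1-2a}}{h^{d+1}}+CL^{d+\beta}\sigma^{1+\beta-a}+O(h^\infty),
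$$
which tends to zero. ∎

### Proof of Theorem 3

Clearly $V$ is at least the right side of (4). For the converse, take an admissible $u$ for which the expression in braces is finite, and take a small $\epsilon>0$. Choose $T$ with $\|z(T)\|_\infty<\epsilon$. Choose $v$ as in Proposition 6 within $\epsilon$ of $u^+$ in $L^2(\Gamma\times(0,T))$.

Use the control $u_h$ up to time $T$. After that use the control of Theorem 1 from the state $z_h(T)$, which costs $O(\epsilon^2)$. The resulting control is admissible. For small $h$ its cost exceeds the expression in braces by at most $O(\epsilon)$. This proves (4).

If $-f(-z)$ satisfies (H) too, apply Proposition 6 a second time, to $-u_h$ and $-z_h$, with $v$ close to $u^-$. The resulting control on $[0,T]$ has $L^2$ norm $O(\epsilon)$. So the control term can be omitted.

For (5), let $u_1,z_1$ be the LQR control and trajectory from $\varphi$. Suppose that $u_1=0$. Then $z_1=e^{(F-\lambda_1)t}\varphi$ is positive, and $F<\lambda_1$. A small negative control acting for a finite time would lower the state cost at first order, at a control cost of second order. This contradicts optimality, so $u_1\ne0$.

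Choose $\psi=\pm\varphi$ so that its LQR control $u_\psi=\pm u_1$ has a nonzero positive part. From the state $\epsilon\psi$ we have $u^*=\epsilon u_\psi+O(\epsilon^2)$ in $L^2$. Inserting $u^*$ in (4) gives
$$
V(\epsilon\psi)\le\epsilon^2\Big(\pi^{[2]}(\psi)-\frac R2\|u_\psi^+\|_2^2\Big)+O(\epsilon^3).
$$
This proves (5). ∎

Proposition 6 also has a consequence that does not involve $Q$.

**Corollary 9.** *Suppose that $f(z)$ and $-f(-z)$ both satisfy (H), and let $T>0$. Then every state in a neighborhood of zero in $L^\infty(\Omega)$ can be steered exactly to zero at time $T$ by controls of arbitrarily small $L^2$ norm.*

*Proof.* We use local null controllability: every sufficiently small state $z^0$ can be steered to zero in time $T/2$ by a control with $\|u\|_\infty\le C\|z^0\|_\infty$. This follows from the result of [7] for bounded interior controls, by extending $\Omega$ across $\Gamma_0$ and taking the trace.

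Apply Proposition 6 twice to such a control, as above. We obtain controls of arbitrarily small $L^2$ norm that bring the state arbitrarily close to zero, in the sup norm, at time $T/2$. Local null controllability on $[T/2,T]$ finishes the transfer. ∎

## 7. Example

We return to the rod of [10], with $Q=R=1$, but move the actuator to one end:
$$
\partial_tz=\partial_x^2z+f(z),\qquad z(0,t)=0,\qquad z(1,t)=u(t).
$$
Here $p_c=3$. The reaction term in [10] is $z^2$. The table shows the effect of adding a term of higher degree with a coefficient $\alpha>0$, which may be as small as we please. Al'brekht's series converges in every case.

| $f(z)$ | Optimal cost near zero |
|---|---|
| $z^2$ or $z^2\pm\alpha z^3$ | Al'brekht's series |
| $z^2+\alpha z^4$ | infimum with positive control free |
| $z^2-\alpha z^4$ | infimum with negative control free |
| $z^2-\alpha z^5$ | Al'brekht's series |
| $z^2+\alpha z^5$ | infimum with all control free |

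The last two problems have the same Al'brekht series through degree five, yet their optimal costs differ at degree two. In the last one, every admissible control satisfies $J\ge V+\frac12\|u\|_2^2$. So no nonzero control attains the optimal cost.

The error of the LQR term can be arbitrarily large. Take $f(z)=Fz+z^5$ with $F>\lambda_1$, and let $R$ vary. In the linearized plant the first mode obeys
$$
\dot\zeta=(F-\lambda_1)\zeta+\sqrt{2\lambda_1}\,u .
$$
By the Cauchy–Schwarz inequality, driving it from $1$ to $0$ requires $\|u\|_2^2\ge(F-\lambda_1)/\lambda_1$. Therefore
$$
\pi^{[2]}(\varphi)\ge\frac{R\,(F-\lambda_1)}{2\lambda_1}.
$$
By Theorem 3, $V$ does not depend on $R$. Theorem 1 with $R=1$ then gives $V(\epsilon\varphi)\le C\epsilon^2$ for all $R$ and all small $\epsilon$. As $\epsilon\to0$, the LQR cost overestimates the optimal cost by a factor at least proportional to $R$.

By Section 2, a fixed stabilizable discretization with additive control and positive definite weights has $V=\pi$ near zero. So it cannot show this effect in the limit of small data.

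## 8. Conclusion

Under Dirichlet boundary control, Al'brekht's series converges for every reaction term that is analytic at zero. It is the optimal cost near zero when the destabilizing growth of the reaction term has degree at most $1+4/(d+1)$. For power growth above that degree and below the Sobolev exponent, and under the stated condition on the state weight, the optimal cost is that of a problem in which control of one or both signs is free. For polynomial reaction terms on a rod these two cases are exhaustive.

The controls that beat Al'brekht's feedback have heights that tend to infinity and must be finely tuned. A fixed bound on the state excludes them and restores the optimality of the series near zero. Above the critical degree, such a bound is therefore a real part of the problem, however large it is.

Two cases remain open. One is growth of degree $p\ge p_S$, where the Liouville theorem on the whole space fails. The other is $\max(2,p_c)<p\le3$ with a state weight that does not vanish at the boundary. For polynomials on a planar domain with $Q=1$, this leaves only the cubic with positive leading coefficient undecided.

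## References

[1] E. G. Al'brekht, On the optimal stabilization of nonlinear systems, *J. Appl. Math. Mech.* 25 (1961).

[2] T. Breiten, K. Kunisch and L. Pfeiffer, Taylor expansions of the value function associated with a bilinear optimal control problem, *Ann. Inst. H. Poincaré C* 36 (2019), arXiv:1706.05341.

[3] T. Breiten, K. Kunisch and L. Pfeiffer, Feedback stabilization of the two-dimensional Navier–Stokes equations by value function approximation, *Appl. Math. Optim.* 80 (2019).

[4] E. Casas and D. Wachsmuth, A note on existence of solutions to control problems of semilinear partial differential equations, arXiv:2203.12996.

[5] N. A. Corbin and B. Kramer, Nonlinear feedback control in high dimensions using the polynomial-polynomial regulator, arXiv:2610.15942.

[6] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

[7] E. Fernández-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, *Ann. Inst. H. Poincaré C* 17 (2000).

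[8] M. Fila, Ph. Souplet and F. B. Weissler, Linear and nonlinear heat equations in $L^q_\delta$ spaces and universal bounds for global solutions, *Math. Ann.* 320 (2001).

[9] A. Haraux and F. B. Weissler, Non-uniqueness for a semilinear initial value problem, *Indiana Univ. Math. J.* 31 (1982).

[10] A. J. Krener, Al'brekht's method in infinite dimensions, *Proc. IEEE Conference on Decision and Control*, 2020, arXiv:2003.03427.

[11] A. J. Krener, Optimal boundary control of a nonlinear reaction diffusion equation via completing the square and Al'brekht's method, arXiv:2010.07229.

[12] K. Kunisch and B. Priyasad, Differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints, arXiv:2108.12888.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

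[14] I. Lasiecka and R. Triggiani, *Control Theory for Partial Differential Equations*, Vol. I, Cambridge University Press, 2000.

[15] D. L. Lukes, Optimal regulation of nonlinear dynamical systems, *SIAM J. Control* 7 (1969).

[16] W.-M. Ni, P. E. Sacks and J. Tavantzis, On the asymptotic behavior of solutions of certain quasilinear parabolic equations, *J. Differential Equations* 54 (1984).

[17] P. Poláčik, P. Quittner and Ph. Souplet, Singularity and decay estimates in superlinear problems via Liouville-type theorems. Part II: Parabolic equations, *Indiana Univ. Math. J.* 56 (2007).

[18] P. Quittner, Optimal Liouville theorems for superlinear parabolic problems, *Duke Math. J.* 170 (2021), arXiv:2003.13223.
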